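# An Improved Greedy Algorithm for Uncapacitated Directed Multicuts

Claude

*Autonomous unpublished manuscript*

In the Directed Multicut (DM) problem we must delete edges of least total capacity from a simple directed graph with $n$ nodes and $m$ edges, so that no $(s,t)$-path survives for any pair $(s,t)$ in a given set. UDM is the case of unit capacities, and $opt$ denotes the optimal value. For UDM, Kortsarts, Kortsarz, and Nutov obtained the approximation ratio $\tilde O((n^2/opt)^{1/3})$, and Bodwin and Samborska recently obtained $n^{o(1)}\min\{n^{1/3},\sqrt{opt}\}$. We give a deterministic combinatorial algorithm for UDM with ratio $\tilde O(\min\{(n^2/opt)^{1/4},\sqrt{opt}\})$ and running time $\tilde O(n^2m)$. This beats both earlier ratios by a polynomial factor whenever $n^{2/3+\varepsilon}\le opt\le n^{2-\varepsilon}$. For general capacities the method gives the ratio $\tilde O(n^{1/3})$ in the same time.

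**Keywords:** directed graphs; multicuts; approximation; flow-cut gap

## 1. INTRODUCTION AND PRELIMINARIES

The input to the *Directed Multicut* (DM) problem is a *simple* directed graph $G=(V,E)$, positive integral edge capacities $u_e$, and a set $K$ of ordered pairs of distinct nodes. An edge set is a *multicut* if it meets every $(s,t)$-path with $(s,t)\in K$. We seek a multicut of minimum capacity, and denote this capacity by $opt$. The problem with $u\equiv1$ is called UDM. We write $n=|V|$ and $m=|E|$, and $\tilde O$ hides powers of $\log n$.

In undirected graphs the problem has an $O(\log|K|)$-approximation [9]. Directed graphs behave differently: Chuzhoy and Khanna [5] showed that the minimum multicut can exceed the maximum multicommodity flow by a factor of $\tilde\Omega(n^{1/7})$. Cheriyan, Karloff, and Rabani [4] approximated DM within $O(\sqrt{n\log n})$, Gupta [11] within $O(\sqrt n)$, and Agarwal, Alon, and Charikar [1] within $\tilde O(n^{11/23})$. In 2026 Bodwin and Samborska [3] gave a randomized algorithm with ratio $n^{1/3+o(1)}$. For UDM their results also give the ratio $n^{o(1)}\sqrt{opt}$.

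None of these ratios decreases as $opt$ grows. Kortsarts, Kortsarz, and Nutov [14] showed that for UDM a multicut of size $\tilde O((n\cdot opt)^{2/3})$ can be found in $\tilde O(n^2m)$ time. Their ratio $\tilde O((n^2/opt)^{1/3})$ is still the best published one when $opt$ is polynomially larger than $n$. Our main theorem lowers its exponent and keeps the running time.

**Theorem 1.1.** *UDM (simple graphs, unit capacities) has a deterministic combinatorial algorithm that runs in $\tilde O(n^2m)$ time and returns a multicut of size*
$$\tilde O\big(\min\{n^{1/2}\,opt^{3/4},\ opt^{3/2}\}\big).$$

The first term gives the ratio $\tilde O((n^2/opt)^{1/4})$. For any fixed $\varepsilon>0$, this is polynomially smaller than the ratio of [14] if $opt\le n^{2-\varepsilon}$, and than the ratios of [3] if $opt\ge n^{2/3+\varepsilon}$. For example, at $opt=n$ both articles give $n^{1/3+o(1)}$, while we get $\tilde O(n^{1/4})$.

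The worst-case exponent in terms of $n$ alone remains $1/3$. The earlier bounds had this exponent on the whole range $n^{2/3}\le opt\le n$; ours has it only at $opt=n^{2/3+o(1)}$. The proof also shows that in a simple graph with unit capacities and maximum multicommodity flow $W>0$, the flow-cut gap is $\tilde O((n^2/W)^{1/4})$.

The method extends to capacities.

**Theorem 1.2.** *DM has a deterministic combinatorial $\tilde O(n^{1/3})$-approximation algorithm that runs in $\tilde O(n^2m)$ time. If the capacities are integers bounded by $U=n^{O(1)}$, then a multicut of capacity $\tilde O(U^{1/4}n^{1/2}opt^{3/4})$ can be found in the same time.*

The exponent $1/3$ here is that of [3]. The first statement only replaces their $n^{o(1)}$ factor by a polylogarithmic one and dispenses with randomization and linear programming. Theorem 1.1 is proved in Section 2 and Theorem 1.2 in Section 3.

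We assume that $n\ge3$, that $opt\ge1$, and that no node is isolated. Logarithms are binary. To treat both theorems together, we regard an edge of capacity $u_e$ as $u_e$ parallel edges. Thus the lemmas are proved for graphs with at most $U=n^{O(1)}$ edges from any node to any other; for Theorem 1.1 take $U=1$. In running times, $m$ counts parallel edges once. Put
$$\lambda=\lceil\log(n^2U)\rceil,\qquad \eta=1/(2\lambda).$$
A *fractional multicut* is a length function $x:E\to[0,1]$, equal on parallel edges, under which every $(s,t)$-path with $(s,t)\in K$ has length at least 1. Its *value* $W$ is the sum of the lengths, counted with multiplicity, so $1\le W\le Un^2$. For a subgraph $H$ that is clear from the context, $v\leadsto w$ means that $H$ contains a $(v,w)$-path, possibly with no edges.

The algorithm first finds a fractional multicut and then works in $\lambda$ rounds. In each round it computes a nested family of cuts for every source. It then greedily deletes some of these cuts, until every node pair that is separated by many of them is disconnected. The main work is to show that this makes the cuts of the next round small. Randomness is used only in the analysis.

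**Remark.** Several ingredients come from earlier work.

- From [3] we take the idea of freezing one fractional cut per demand for a whole round, the quantity bounded in Definition 2.1, and the use of chains in the transitive closure.
- Lemma 2.1 is a version of the triangle argument of [3]. Our proof uses the standard two-hop shortcutting of a path, in the spirit of Kogan and Parter [13].
- Lemma 2.2 uses the container method of Kleitman and Winston [12], which was applied to antichains in random sets in [2, 6].
- The length updates follow Garg and Könemann [8]. Reading cuts off a minimum-cost flow is classical (see [15]).

The principal new step is Lemmas 2.2 and 2.4. They use the simplicity of the graph to turn many edge-disjoint paths into node-disjoint chains on a much smaller set of nodes.

## 2. THE UNCAPACITATED CASE

### 2.1. Flat Families

In this subsection we fix a spanning subgraph $H$ of $G$, an integer $\ell\ge1$, and a function $f_s:V\to\mathbb R$ for every $s\in V$.

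**Definition 2.1.** *Let $\Delta_s(v,w)=\max\{f_s(w)-f_s(v),0\}$. The family $\{f_s\}$ is $\Lambda$-flat in $H$ if $\sum_s\Delta_s(v,w)\le\Lambda$ whenever $v\leadsto w$. We write $v\prec_s w$ if $v\leadsto w$ and $\Delta_s(v,w)\ge1/\ell$.*

Each $\prec_s$ is a strict partial order, even if $H$ has cycles.

**Lemma 2.1.** *Let $\{f_s\}$ be $\Lambda$-flat, let $q\ge1$ be an integer, and let $S$ be a set of $N$ nodes. For each $s$, let $\mathcal C_s$ be a family of pairwise disjoint $\prec_s$-chains in $S$, with $3q$ nodes each. Then $k=\sum_s|\mathcal C_s|$ satisfies*
$$qk\le\lambda\Lambda\ell\,(4N+N^2/q^3).$$

**Proof.** Assume $k>0$, so $q\le n$. Call the first $q$ nodes of a chain its *front* and the last $q$ nodes its *back*. Let $c(v)$ be the number of fronts that contain $v$. Then $\sum_vc(v)=qk$, so $\sum_v c(v)^2\ge q^2k^2/N$. Hence some front $z_1\leadsto\dots\leadsto z_q$ has $\sum_ic(z_i)\ge q^2k/N$. Call $(s,i)$ an *incidence* if $z_i$ is in the front of a chain of $\mathcal C_s$. There are at least $q^2k/N$ incidences.

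Take a balanced binary search tree on $\{1,\dots,q\}$, and let $A(i)$ consist of $i$ and its ancestors. Then $|A(i)|\le\lambda$. For any $i,j$, their lowest common ancestor $h$ belongs to $A(i)\cap A(j)$ and lies weakly between $i$ and $j$. Call an incidence $(s,i)$ *bad* if for some $h\in A(i)$,

- $z_i\leadsto z_h$ and $\Delta_s(z_i,z_h)\ge1/(2\ell)$, or
- $z_h\leadsto z_i$ and $\Delta_s(z_h,z_i)\ge1/(2\ell)$.

For fixed $i$ and $h$, flatness allows each alternative for at most $2\ell\Lambda$ values of $s$. Thus at most $4q\lambda\ell\Lambda$ incidences are bad. Call the others *good*, and let $g$ be their number.

Two good incidences $(s,i)$ and $(s,j)$ cannot come from the same chain. Suppose they do, with $z_i\prec_s z_j$, and let $h$ be the lowest common ancestor of $i$ and $j$. If $i<j$, then $z_i\leadsto z_h\leadsto z_j$. If $i>j$, then $z_j\leadsto z_h\leadsto z_i\leadsto z_j$, so again $z_i\leadsto z_h\leadsto z_j$. One of $\Delta_s(z_i,z_h)$ and $\Delta_s(z_h,z_j)$ is at least $1/(2\ell)$, so one of the two incidences is bad.

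For each good incidence $(s,i)$, list the $q$ pairs $(s,w)$ with $w$ in the back of its chain. By the previous paragraph, the $qg$ listed pairs are distinct. Fix a node $w$ that occurs in the list, and let $j$ be the largest index with $z_j\leadsto w$. Suppose $(s,w)$ is listed for $(s,i)$. Then $i\le j$, and the lowest common ancestor $h$ of $i$ and $j$ satisfies $z_i\leadsto z_h\leadsto w$. Since $\Delta_s(z_i,w)\ge(q+1)/\ell$ and $(s,i)$ is good, we have $\Delta_s(z_h,w)\ge q/\ell$.

For each $h\in A(j)$ with $z_h\leadsto w$, flatness allows this for at most $\Lambda\ell/q$ values of $s$. Summing over $w\in S$ gives $qg\le N\lambda\Lambda\ell/q$. Therefore
$$q^2k/N\le4q\lambda\ell\Lambda+N\lambda\Lambda\ell/q^2,$$
which is the statement. ∎

To apply Lemma 2.1 we must pass from disjoint edges to disjoint nodes.

**Definition 2.2.** *A marking for $s$ with $\nu$ threads consists of the following.*

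1. *Disjoint node sets $L_1,L_2,\dots$, called layers, such that $f_s(w)\ge f_s(v)+1/\ell$ whenever $w$ is in a later layer than $v$.*
2. *A set $M$ of edges of $H$, each of which has both ends in one layer.*
3. *A partition of $M$ into $\nu$ possibly empty sets, called threads. A thread has at most one edge in each layer. If it contains $vz$ and, in a later layer, $v'z'$, then $z\leadsto v'$.*

*For an integer $a\ge1$, a node is $a$-rich if it is the tail of at least $a$ edges of $M$ whose heads have in-degree at least $a$ in $M$.*

In a simple graph an $a$-rich node reaches $a^2$ threads in one step. The next lemma exploits this: a random $1/a$ fraction of the $a$-rich nodes has width only about $\nu/a^2$.

**Lemma 2.2.** *Let $R$ be the set of $a$-rich nodes of a marking for $s$ with $\nu$ threads, and let $b=\max\{1,a/U\}$. Let $S$ contain each node independently with probability $1/b$. Then the expected size of a largest $\prec_s$-antichain in $R\cap S$ is at most $14\lambda\nu/(ab)$.*

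**Proof.** Assume $R\ne\emptyset$, and put $\tau=2\nu/(ab)$. For $T\subseteq R$, say that $T$ *covers* a node $z\in L_i$ if $y\leadsto z$ for some $y\in T\cap(L_1\cup\dots\cup L_i)$. Let $Y(T)$ be the set of nodes $v\in R$ such that

(i) no $y\in T$ has $y\prec_s v$, and

(ii) at least $a/2$ edges of $M$ go from $v$ to nodes covered by $T$.

*First, $|Y(T)|\le2\nu/a$.* By (ii), it suffices to show that a thread has at most one edge from $Y(T)$ to a covered node. Suppose $vz$ and $v'z'$ are two such edges, the second in a later layer, and let $y\in T$ cover $z$. Then $y\leadsto z\leadsto v'$, and $y$ lies in an earlier layer than $v'$. So $y\prec_s v'$, contrary to (i).

*Second, every antichain $A\subseteq R$ is contained in some $Y(T)$ with $|T|\le\tau$.* Start with $T=\emptyset$ and scan $A$ in nondecreasing order of layers. Add the scanned node $v$ to $T$ if it violates (ii) for the current $T$. Once added, $v$ satisfies (ii), and (ii) is preserved as $T$ grows. Condition (i) holds throughout $A$, because $T\subseteq A$. Hence $A\subseteq Y(T)$ at the end.

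To bound $|T|$, consider the moment just before $v$ is added. More than $a/2$ edges of $M$ go from $v$ to uncovered nodes of in-degree at least $a$ in $M$. These edges have at least $\max\{1,a/(2U)\}\ge b/2$ distinct heads. At least $ab/2$ edges of $M$ enter these heads. They all lie in the layer of $v$, so they belong to distinct threads. Charge these threads.

No thread is charged twice. Suppose that a thread charged now, at the head $z$, was charged at the head $z'$ when an earlier node $y$ was added. Either $z'=z$, or $z'$ lies in an earlier layer than $z$. In both cases $y\leadsto z'\leadsto z$, so $z$ was already covered, a contradiction. Thus $|T|\cdot ab/2\le\nu$, as required.

Since $Y(\emptyset)=\emptyset$ and a single node of $R$ is an antichain, we also get $\tau\ge1$. There are at most $n^\tau$ nonempty sets $T$ with $|T|\le\tau$. For each of them, $|Y(T)\cap S|$ is a binomial variable of mean at most $\tau$. A binomial variable $X$ satisfies the Chernoff bound $\Pr[X\ge r]\le2^{-r}$ for $r\ge6\,\mathbb EX$. So the probability that $R\cap S$ contains an antichain of size at least $6\lambda\tau$ is at most $n^\tau2^{-6\lambda\tau}\le1/n$. The expectation in the lemma is therefore at most $6\lambda\tau+1\le7\lambda\tau$. ∎

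A bound on antichains yields chains through the following classical result [7].

**Theorem 2.3 (Dilworth's Theorem).** *A finite partial order whose largest antichain has $\omega$ elements can be partitioned into $\omega$ chains.*

**Lemma 2.4.** *Let $\{f_s\}$ be $\Lambda$-flat. Suppose that each $s$ has a marking with edge set $M_s$ and $\nu_s$ threads, and that $|\bigcup_sM_s|\le\mu$. Put $F=\sum_s\nu_s$ and $D=\min\{Un^2,n\mu,\mu^2\}$. Then for every integer $q\ge1$,*
$$\sum_s|M_s|\le168\lambda^2qF+12\lambda^2\Lambda\ell\,(5\mu+D/q^3).$$

**Proof.** Fix $a$. Let $R_s$ be the set of $a$-rich nodes of the marking for $s$, and let $Z=\bigcup_sR_s$. Every node of $Z$ is the tail of at least $a$ edges of $\bigcup_sM_s$, so $a|Z|\le\mu$. Take $b$ and $S$ as in Lemma 2.2. Let $N=|Z\cap S|$, and let $\omega_s$ be the size of a largest $\prec_s$-antichain in $R_s\cap S$.

Partition $R_s\cap S$ into $\omega_s$ chains. Cut each chain into pieces of exactly $3q$ nodes, discarding fewer than $3q$ nodes. Lemma 2.1, applied to the pieces, gives
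$$\sum_s|R_s\cap S|\le3q\sum_s\omega_s+3\lambda\Lambda\ell\,(4N+N^2/q^3).$$
We have $\mathbb EN=|Z|/b$ and $\mathbb EN^2\le|Z|^2/b^2+|Z|/b$. Take expectations, use Lemma 2.2, and multiply by $ab$:
$$a\sum_s|R_s|\le42\lambda qF+3\lambda\Lambda\ell\Big(5a|Z|+\frac ab\cdot\frac{|Z|^2}{q^3}\Big).$$
Since $a/b=\min\{a,U\}$, $|Z|\le n$, and $a|Z|\le\mu$, we have $(a/b)|Z|^2\le D$. Hence
$$a\sum_s|R_s|\le42\lambda qF+3\lambda\Lambda\ell\,(5\mu+D/q^3).\tag{1}$$

Call $vz\in M_s$ *forward* if, in $M_s$, the out-degree of $v$ is at most the in-degree of $z$. A node that is the tail of $d\ge1$ forward edges is $a$-rich for the power of two $a$ with $a\le d<2a$. As $d\le nU$, at most $\lambda$ powers of two occur. So the number of forward edges, summed over $s$, is at most $2\lambda$ times the right side of (1).

Now reverse all edges, negate every $f_s$, and reverse the order of the layers. This preserves flatness and Definition 2.2, and every edge that was not forward becomes forward. The same bound therefore holds for the remaining edges. Adding the two bounds proves the lemma. ∎

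### 2.2. Rounding a Fractional Multicut

Fix a fractional multicut $x$ of value $W$, let $K_s=\{t:(s,t)\in K\}$, and put
$$q=\big\lceil\min\{(Un^2/W)^{1/4},\ n^{1/3},\ W^{1/2}\}\big\rceil.\tag{2}$$
The minimum is at least 1, so $q$ is at most twice the minimum.

**Definition 2.3.** *A $\theta$-potential for $s$ in $H$ is a function $f:V\to[0,\theta]$ such that $f(s)=0$, $f(t)=\theta$ for all $t\in K_s$, and $f(w)-f(v)\le x_e$ for every edge $e=vw$ of $H$. For $0\le r<\theta$, its level cut at $r$ is the set of edges of $H$ that leave $\{v:f(v)\le r\}$.*

A potential in $H$ is also a potential in every spanning subgraph of $H$.

**Lemma 2.5.** *Let $s\in V$ and $0<\theta<1$. One minimum-cost circulation computation and one shortest-path computation yield an integer $\nu\ge0$ and a $\theta$-potential $f$ for $s$ in $H$ such that:*

(a) *every level cut of $f$ has at most $\nu$ edges;*

(b) *$H$ contains paths $P_1,\dots,P_\nu$ from $s$ to $K_s$, not necessarily disjoint or distinct, with $\sum_ix(P_i)-x(\bigcup_iP_i)\le\theta\nu$.*

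**Proof.** Replace each edge $e$ of $H$ by a *free* arc of capacity 1 and cost 0, and a parallel *toll* arc of infinite capacity and cost $x_e$. For each $t\in K_s$, add a *return* arc $ts$ of infinite capacity and cost $-\theta$. Since $\theta<1$, no cycle of infinite capacity has negative cost. Take an integral circulation of minimum cost, and let $\nu$ be its total flow on the return arcs.

Decompose the circulation into simple cycles of unit flow. Exactly $\nu$ of them use a return arc, and these give the paths $P_i$. An edge that lies on $k\ge1$ of the paths has at least $k-1$ units on its toll arc. The circulation has cost at most 0, so (b) follows.

The residual network has no negative cycle. Let $d(v)$ be the distance from $s$ to $v$ in it, possibly infinite, and put $f=\min\{\theta,\max\{0,d\}\}$. The toll and return arcs are residual. Hence $d(w)\le d(v)+x_e$ for every edge $e=vw$, and $0=d(s)\le d(t)-\theta$ for every $t\in K_s$. So $f$ is a $\theta$-potential.

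For $0\le r<\theta$, let $X=\{v:f(v)\le r\}=\{v:d(v)\le r\}$. No residual arc of nonpositive cost leaves $X$. Therefore every free arc leaving $X$ is saturated, and no free or toll arc entering $X$ carries flow. The flow entering $X$, and hence the flow leaving it, is then $\nu$. This proves (a). ∎

By (b), $\nu-W\le\theta\nu$. The cycles without a return arc may be discarded, after which no arc carries more than $W/(1-\theta)$ units. Any larger integer can thus serve as the infinite capacity.

**Lemma 2.6.** *Let $0<\theta\le1-\eta$. Suppose there is a $\Lambda$-flat family $\{f_s\}$ in $H$ in which each $f_s$ is a $(\theta+\eta)$-potential for $s$. Let $\nu_s$ be the integer that Lemma 2.5 gives for $s$, $\theta$, and $H$. Then $F=\sum_s\nu_s=\tilde O(\Lambda qW)$.*

**Proof.** Let $\ell=2^{15}\lambda^3q$. We build markings from the paths of Lemma 2.5(b).

Fix $s$. Assign each edge on its $\nu_s$ paths to one path that contains it, called its *owner*. For one of these paths $P=v_0v_1\dots v_k$ and an edge $e=v_{i-1}v_i$, consider the possibly empty interval
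$$I(P,e)=\Big(\max_{j<i}f_s(v_j),\ f_s(v_i)\Big].$$
The nonempty intervals of $P$ partition $(0,\theta+\eta]$, and they appear along $P$ in increasing order. The length of $I(P,e)$ is at most $\Delta_s(v_{i-1},v_i)\le x_e$. Define the *gain* of $e$ for $s$ as the length of $I(P,e)$, where $P$ is the owner of $e$. By (b), the intervals $I(P,e)$ in which $P$ does not own $e$ have total length at most $\theta\nu_s$. So the gains for $s$ sum to at least $\eta\nu_s$, and all gains together sum to at least $\eta F$.

Call an edge *long* if $x_e>1/\ell$, and *short* otherwise. There are at most $\ell W$ long edges. By flatness, the gains of any one edge sum to at most $\Lambda$. If $\Lambda\ell W\ge\eta F/2$, the lemma holds. We may therefore assume that the short edges have total gain at least $\eta F/2>0$.

Again fix $s$. Give each short edge $vw$ of positive gain the *index* $i=\lceil\ell f_s(w)\rceil\in\{1,\dots,\ell\}$. Both its ends lie in
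$$V_i=\{z:\ i-2<\ell f_s(z)\le i\}.$$
Keep only the edges whose index is in the residue class modulo 3 that has the largest gain for $s$. The sets $V_i$ of this class satisfy the condition on layers in Definition 2.2. Summed over $s$, the kept edges have gain at least $\eta F/6$.

A *group* consists of the edges kept for one $s$ that have the same owner and the same index. There are at most $\ell F$ groups. The intervals of a group of index $i$ are disjoint and lie in $((i-2)/\ell,\,i/\ell]$. So the total gain $\Gamma$ of a group is at most $2/\ell$.

Let $E'$ contain each short edge $e$ independently with probability $\ell x_e$. A group meets $E'$ with probability at least $1-\exp(-\ell\Gamma)$, which is at least $\ell\Gamma/3$ because $\ell\Gamma\le2$. Let $J$ be the number of groups that meet $E'$. Then $\mathbb EJ\ge\eta\ell F/18=\ell F/(36\lambda)$ and $\mathbb E|E'|\le\ell W$. Hence some outcome satisfies
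$$J-\frac{F}{72\lambda W}\,|E'|\ \ge\ \frac{\ell F}{72\lambda}.$$
For this outcome $J\ge\ell F/(72\lambda)$. Since $J\le\ell F$, also $|E'|\le\mu$, where $\mu=72\lambda\ell W=\tilde O(qW)$.

Choose one edge of $E'$ from every group that meets it, and let $M_s$ be the set of edges chosen for $s$. Let the edges of $M_s$ with a common owner form a thread. Of two edges in a thread, the one of larger index comes later on the owner. So we have a marking for each $s$ with $\nu_s$ threads, and $\sum_s|M_s|=J$. Lemma 2.4 gives
$$\frac{\ell F}{72\lambda}\le168\lambda^2qF+12\lambda^2\Lambda\ell\,(5\mu+D/q^3).$$
By the choice of $\ell$, the first term on the right is at most half of the left side. Thus $F=O(\lambda^3\Lambda(\mu+D/q^3))$. By (2), one of the following cases applies.

- If $q^4\ge Un^2/W$, then $D/q^3\le Un^2/q^3\le qW$.
- If $q^3\ge n$, then $D/q^3\le n\mu/q^3\le\mu$.
- If $q^2\ge W$, then $D/q^3\le\mu^2/q^3=\tilde O(W^2/q)=\tilde O(qW)$.

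In each case $F=\tilde O(\Lambda qW)$. ∎

Flatness is enforced by a threshold version of the greedy algorithm for set cover.

**Lemma 2.7.** *Let $0<\theta\le1$ and $\Lambda>0$. For each $s$, let $f_s$ be a $\theta$-potential for $s$ in $H$ whose level cuts have at most $\nu_s$ edges, and let $F=\sum_s\nu_s$. In $\tilde O(n^2m)$ time one can find a set $B$ of $O(\lambda F/\Lambda)$ edges such that $\{f_s\}$ is $\Lambda$-flat in $H-B$.*

**Proof.** Let $Q$ be the set of pairs $(v,w)$ with $\sum_s\Delta_s(v,w)>\Lambda$. Say that the level cut of $f_s$ at $r$ *splits* $(v,w)$ if $f_s(v)\le r<f_s(w)$. In that case it meets every $(v,w)$-path. If $F=0$, all level cuts are empty, so no pair of $Q$ is connected and we take $B=\emptyset$.

Otherwise start with $B=\emptyset$ and repeat the following *sweep* until $Q$ is empty. Let $p$ be the size of $Q$ at the start of the sweep. For each $s$, examine the level cuts at the values $r<\theta$ taken by $f_s$. If a cut splits more than $p\Lambda\nu_s/(2F)$ pairs of the current $Q$, add it to $B$ and remove those pairs from $Q$.

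A sweep removes at most $p$ pairs, so it adds at most $2F/\Lambda$ edges. After the sweep, every level cut of $f_s$ splits at most $p\Lambda\nu_s/(2F)$ pairs of $Q$. Integrating over $r\in[0,\theta)$ and summing over $s$ gives
$$\Lambda|Q|\le\sum_s\sum_{(v,w)\in Q}\Delta_s(v,w)\le p\Lambda/2.$$
Each sweep thus halves $|Q|$, and there are $O(\lambda)$ sweeps.

For a given $s$, examine the levels in increasing order and maintain the list of split pairs. This costs $O(n)$ time per node passed, hence $O(n^3)$ per sweep. Every chosen cut removes a pair, so at most $n^2$ cuts are chosen in all. Each is added to $B$ in $O(m)$ time. ∎

**Corollary 2.8.** *If $x$ is a fractional multicut of value $W$, then there is a multicut of size*
$$\tilde O\big(\min\{U^{1/4}n^{1/2}W^{3/4},\ n^{1/3}W,\ W^{3/2}\}\big).$$
*If all $x_e$ are multiples of $2^{-2\lambda}$, such a multicut can be found deterministically in $\tilde O(n^2m)$ time.*

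**Proof.** Put $\theta_j=1-j\eta$ and $\Lambda_j=n/2^j$. Let $H_0=G$, and let $f^0_s(v)$ be the minimum of 1 and the $x$-distance from $s$ to $v$. These functions are $\theta_0$-potentials, and they are trivially $\Lambda_0$-flat in $H_0$. For $j=1,\dots,\lambda$ do the following.

1. For every $s$, compute a $\theta_j$-potential $f^j_s$ in $H_{j-1}$ by Lemma 2.5.
2. By Lemma 2.7, find $B_j$ such that $\{f^j_s\}$ is $\Lambda_j$-flat in $H_j=H_{j-1}-B_j$.

Apply Lemma 2.6 to the family $\{f^{j-1}_s\}$ in $H_{j-1}$. It shows that the integers $\nu_s$ of round $j$ sum to $\tilde O(\Lambda_{j-1}qW)$. As $\Lambda_{j-1}=2\Lambda_j$, we get $|B_j|=\tilde O(qW)$. By (2), the set $\bigcup_jB_j$ has the stated size.

For $(s,t)\in K$ we have $f^\lambda_s(t)-f^\lambda_s(s)=1/2$, whereas $\Lambda_\lambda\le1/n<1/2$. By flatness, $H_\lambda$ has no $(s,t)$-path. So $\bigcup_jB_j$ is a multicut.

A minimum-cost circulation with integral costs of absolute value at most $C$ can be found in $O(nm\log n\log(nC))$ time [10]. In Lemma 2.5 we merge parallel arcs of the same kind, and the costs scale to integers of polynomial size. The Bellman–Ford algorithm finds the distances in $O(nm)$ time. So the $n\lambda$ applications of Lemma 2.5 take $\tilde O(n^2m)$ time, as do the $\lambda$ applications of Lemma 2.7. ∎

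By linear programming duality, the least value of a fractional multicut equals the maximum multicommodity flow. Taking $U=1$ gives the bound on the flow-cut gap stated in Section 1.

### 2.3. Proof of Theorem 1.1

Here $U=1$. Set $x_e=2^{-\lambda}$ for all $e\in E$, and run the following procedure.

**Phase 1:**

> **While** some $(s,t)\in K$ has an $(s,t)$-path $P$ with $x(P)<1$ **do**
>
> $\qquad x_e\leftarrow2x_e$ for every $e\in P$.
>
> **End While**

**Phase 2:** Round $x$ to a multicut by Corollary 2.8.

An edge is doubled only while its length is below 1. So it is doubled at most $\lambda$ times, and its length never exceeds 1. Every path chosen in Phase 1 contains an edge of a fixed optimal multicut, so there are at most $\lambda\cdot opt$ iterations. Initially $x(E)\le1$, and each iteration adds less than 1. Phase 1 therefore ends with a fractional multicut of value $W\le1+\lambda\cdot opt$. Corollary 2.8 now gives the size bound of the theorem.

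As for the running time, lengths only increase, so Phase 1 can treat the sources one after another. It needs at most $n+\lambda\cdot opt=\tilde O(n^2)$ runs of Dijkstra's algorithm. Both phases thus take $\tilde O(n^2m)$ time. ∎

## 3. AN $\tilde O(n^{1/3})$-APPROXIMATION ALGORITHM FOR DM

Suppose first that $1\le u_e\le U=n^{O(1)}$ for all $e$. Only Phase 1 needs to change.

> **Initialization:** $x_e\leftarrow2^{-\lambda}$ for all $e\in E$.
>
> **While** some $(s,t)\in K$ has an $(s,t)$-path $P$ with $x(P)<1$ **do**
>
> (a) Let $c=\min\{u_e:e\in P\}$.
>
> (b) For each $e\in P$, round $x_ec/u_e$ up to a multiple of $2^{-2\lambda}$ and add the result to $x_e$.
>
> **End While**
>
> Replace each $x_e$ by $\min\{x_e,1\}$.

**Lemma 3.1.** *This procedure takes $\tilde O(m^2)$ time and returns a fractional multicut of value $\sum_eu_ex_e\le1+2(\lambda+1)\,opt$.*

**Proof.** Initially $\sum_eu_ex_e\le1$. Since $x_ec/u_e\ge2^{-2\lambda}$, rounding at most doubles an increment. So an iteration raises $\sum_eu_ex_e$ by at most $2c\cdot x(P)<2c$.

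A rounded increment is at most $x_e$, so all lengths stay below 2. An iteration multiplies each $x_e$ with $e\in P$ by at least $1+c/u_e\ge2^{c/u_e}$. Hence the values $c$ of the iterations that use $e$ sum to at most $(\lambda+1)u_e$. Summing over the edges of an optimal multicut, the values $c$ of all iterations sum to at most $(\lambda+1)\,opt$. This gives the bound on the value.

Each iteration doubles the length of an edge with $u_e=c$. So there are at most $(\lambda+1)m$ iterations, and $\tilde O(m)$ runs of Dijkstra's algorithm suffice. ∎

**Proof of Theorem 1.2.** For $U=n^{O(1)}$, both statements follow from Lemma 3.1 and Corollary 2.8.

For arbitrary capacities we scale, much as in [14]. Let $\gamma$ be the least number for which $C_0=\{e:u_e\le\gamma\}$ is a multicut. It is found by binary search over the edge capacities in $\tilde O(nm)$ time, and $\gamma\le opt$. Put
$$u'_e=\min\{\lceil mu_e/\gamma\rceil,\ m^2+1\}.$$
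The optimum under $u'$ is at most $m\cdot opt/\gamma+m\le2m\cdot opt/\gamma$.

Run the algorithm with the capacities $u'$. Let $C$ be the cheaper, under $u'$, of its output and $C_0$. Then $u'(C)\le u'(C_0)\le m^2$, so $C$ contains no edge with $u'_e=m^2+1$. Consequently
$$u(C)\le(\gamma/m)\,u'(C)=\tilde O(n^{1/3})\cdot opt.$$
The total running time is $\tilde O(n^2m)$. ∎

## REFERENCES

[1] A. Agarwal, N. Alon, and M. Charikar, Improved approximation for directed cut problems, Proc. 39th ACM Symposium on Theory of Computing (STOC), 2007, pp. 671–680.

[2] J. Balogh, R. Mycroft, and A. Treglown, A random version of Sperner's theorem, J Combin Theory Ser A 128 (2014), 104–110.

[3] G. Bodwin and L. Samborska, Improved upper bounds for the directed flow-cut gap, arXiv:2604.03412, 2026.

[4] J. Cheriyan, H. Karloff, and Y. Rabani, Approximating directed multicuts, Combinatorica 25 (2005), 251–269.

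[5] J. Chuzhoy and S. Khanna, Polynomial flow-cut gaps and hardness of directed cut problems, J ACM 56 (2009), Article 6.

[6] M. Collares Neto and R. Morris, Maximum-size antichains in random set-systems, Random Structures Algorithms 49 (2016), 308–321.

[7] R.P. Dilworth, A decomposition theorem for partially ordered sets, Ann Math 51 (1950), 161–166.

[8] N. Garg and J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, SIAM J Comput 37 (2007), 630–652.

[9] N. Garg, V. Vazirani, and M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, SIAM J Comput 25 (1996), 235–251.

[10] A.V. Goldberg and R.E. Tarjan, Finding minimum-cost circulations by successive approximation, Math Oper Res 15 (1990), 430–466.

[11] A. Gupta, Improved results for directed multicut, Proc. 14th ACM-SIAM Symposium on Discrete Algorithms (SODA), 2003.

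[12] D.J. Kleitman and K.J. Winston, On the number of graphs without 4-cycles, Discrete Math 41 (1982), 167–172.

[13] S. Kogan and M. Parter, New diameter-reducing shortcuts and directed hopsets: Breaking the $\sqrt n$ barrier, Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA), 2022.

[14] Y. Kortsarts, G. Kortsarz, and Z. Nutov, Greedy approximation algorithms for directed multicuts, Networks 45 (2005), 214–217.

[15] D.K. Wagner, Disjoint $(s,t)$-cuts in a network, Networks 20 (1990), 361–371.
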